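# When Can a Steering Claim Be Supported Without Narrowing the Confidence Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

SteerCert supports a claim about a steering direction when the claim holds throughout a confidence set. How much data could another rule save? Suppose the population contrast has known magnitude, its direction lies in a known cap of radius $\theta$, and observations in $\mathbb R^d$ are iid with bounded covariance. Consider claims that hold with angular margin $\varepsilon<2\theta$. At fixed confidence, angles and signal-to-noise ratio, we find a sharp threshold at $\varepsilon=\arccos(\cos^2\theta)\approx\sqrt2\,\theta$. The hardest single claim requires order $1$ observations above this threshold, order $\sqrt d$ at it, and order $d$ below it. A confidence set chosen without reference to the claim requires order $d$ in all three cases. For lists of claims under an effective-rank bound $r$, we match necessary and sufficient sample sizes up to constants, provided $d\ge r^2$, the noise bound is at least the cap's Euclidean radius, and the margin stays away from $2\theta$.

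## 1 Introduction

Steering vectors are commonly estimated by averaging activation differences (Rimsky et al., 2024). A property of the estimated vector may fail at the population direction. Anonymous (2026) address this problem with SteerCert, which reports only claims that hold for every compatible direction, and they bound the data needed to make the set of those directions small. In their public constructions, only 50 of 956 positive local responses pass this rule. They caution that limited support need not reflect a lack of information. When does supporting a claim require as much data as locating the direction?

The answer depends on the claim's *margin*, the angle from the target to the directions where the claim fails. A cap of radius $\theta$ containing the target supports every claim with margin above $2\theta$. We show that the statistical threshold is smaller, approximately $\sqrt2\,\theta$. Above it, any claim reduces to a test of one linear projection, however nonlinear the underlying response (Sec. 3). Below it, some claims require the same order of data as direction estimation, whatever rule is used (Sec. 4).

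**Contributions.** The results concern iid data, a known magnitude and cap, a declared covariance bound, and fixed confidence.

- **The cost of a claim has a sharp threshold.** The worst-case sample size changes from order $1$ to $\sqrt d$ to $d$ as the margin decreases through $\arccos(\cos^2\theta)$. The lower bounds hold for Gaussian data (Thm. 1).
- **One formula gives the cost of many claims.** Under the effective-rank conditions in the abstract, it matches upper and lower bounds jointly in the margin, rank and number of claims (Thm. 2).
- **Confidence sets lose at least a factor of two.** For high-dimensional isotropic Gaussian data, we find their exact worst-case sample size. Any single declared claim needs less than half as much (Prop. 3).
- **One attention layer can be hard.** At each fixed margin below the threshold, we construct a polynomial-size layer whose response claim requires order $d$ Gaussian observations (Prop. 4).

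## 2 Setup and Motivation

We define the decision problem and give two examples that indicate where its difficulty changes.

### 2.1 Preliminaries and Setup

**Statistical setup.** We use the local population setting of Anonymous (2026), with the neighborhood radius as a free parameter. Fix $a,\sigma>0$, a unit vector $u_0\in\mathbb R^d$, an angle $0<\theta<\pi/2$, and an *effective-rank bound* $2\le r\le d$. The observations $W_1,\dots,W_m$ are iid, with

$$
\mathbb EW=au,\quad u\in\mathcal U:=\{u\in\mathbb S^{d-1}:\angle(u,u_0)\le\theta\},\quad \operatorname{Cov}W\preceq\sigma^2I_d,\quad \operatorname{tr}\operatorname{Cov}W\le\sigma^2r. \tag{1}
$$

The parameters $a,\sigma,u_0,\theta,r$ are supplied. Taking $r=d$ gives the covariance-bounded class of their Thm. 1. The cap may represent an oriented-direction verdict from independent construction data, in which case its failure probability is added to the errors below.

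**Claims and margins.** A *claim* is any set $A\subseteq\mathcal U$, and it is true when $u\in A$. For example, $A$ may contain the directions along which a fixed dose raises an answer's probability. The claim holds with *margin* $\varepsilon$ at $u$ if $\angle(u,v)\ge\varepsilon$ for every $v\in\mathcal U\setminus A$. A margin above $2\theta$ forces $A=\mathcal U$, so we assume $0<\varepsilon\le2\theta$.

**Required sample size.** Fix $0<\delta\le1/4$. A possibly randomized rule receives a list of claims before seeing the data and then reports some of them. It *succeeds* if, under every law in (1):

1. the probability of reporting any false claim is at most $\delta$;
2. each listed claim with margin $\varepsilon$ is reported with probability at least $1-\delta$.

Let $m_\star(M)$ be the least positive $m$ for which every list of at most $M$ claims has a successful rule.

**Normalization.** Put

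$$
x:=\frac{u-\cos\theta\,u_0}{\sin\theta},\qquad X:=\frac{W/a-\cos\theta\,u_0}{\sin\theta},\qquad s:=\frac{\sigma}{a\sin\theta},\qquad t:=\frac{\cos\varepsilon-\cos^2\theta}{\sin^2\theta}\in[-1,1).
$$

Then $\mathbb EX=x$, $\|x\|\le1$, $\operatorname{Cov}X\preceq s^2I_d$, and $\operatorname{tr}\operatorname{Cov}X\le s^2r$. We identify each direction with its point $x$. Two directions satisfy

$$
\angle(u,u')\ge\varepsilon\iff\|x-x'\|^2\ge2(1-t). \tag{2}
$$

Every unit vector $x\perp u_0$ represents a direction on the boundary of the cap. For two such vectors, (2) reads $x^\top x'\le t$. Smaller margins give larger $t$, and $t=0$ corresponds to

$$
\varepsilon_*:=\arccos(\cos^2\theta).
$$

We write $t_\pm:=\max\{\pm t,0\}$.

### 2.2 Motivating Examples

**A claim about one projection.** A local-response claim asserts $g^\top u>0$ for a known gradient $g$. If $g^\top u\ge\|g\|\sin\varepsilon$, a scalar test on $g^\top W$ supports it from order $1+\sigma^2/(a^2\sin^2\varepsilon)$ observations. No dimension factor appears. This argument seems to depend on linearity, which finite-dose responses lack.

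**A claim that no projection resolves.** Split $u_0^\perp$ into two orthogonal subspaces. Their unit vectors represent two families of directions, with every cross angle equal to $\varepsilon_*$. Both families have zero in their convex hull, so no hyperplane strictly separates them. The next section shows that this cannot happen at any larger margin.

## 3 Statistical Support for a Declared Claim

**Separation inside a ball.** Suppose two sets lie in a ball of radius $\rho$ and all their cross distances are at least $D$. Let $U,V$ be independent, finitely supported random points of the two sets. Then

$$
D^2\le\mathbb E\|U-V\|^2=\|\mathbb EU-\mathbb EV\|^2+\operatorname{tr}\operatorname{Cov}U+\operatorname{tr}\operatorname{Cov}V\le\|\mathbb EU-\mathbb EV\|^2+2\rho^2. \tag{3}
$$

Thus the convex hulls are separated whenever $D>\sqrt2\rho$. This is a two-set form of the averaging argument behind the bounds of Rankin (1955) and Johnson (1962).

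**Decision rule.** Choose $\beta\in[0,1)$ with $\beta>t$, and proceed in three steps.

1. **Localize.** From a first sample with mean $\bar X$, form the closed ball with center $\beta\bar X$ and radius $\sqrt{1-\beta}$.
2. **Separate.** For each claim, intersect this ball with the set where the claim has margin $\varepsilon$, and with the closure of its failure set. Call the intersections $F_1$ and $F_0$. If $F_0$ is empty, report the claim. If only $F_1$ is empty, withhold it. Otherwise choose a unit vector $g$ with $\min_{F_1}g^\top x-\max_{F_0}g^\top x\ge\sqrt{\beta-t}$.
3. **Confirm.** Divide a second sample into equal groups. Report the claim if more than half of the group means of $g^\top X$ exceed the midpoint of this gap.

By (2) and (3), the hulls in step 2 are at least $\sqrt{2(\beta-t)}$ apart, so $g$ exists. When $t<0$, we may take $\beta=0$. The first step then needs no data, and the confidence set is never narrowed. Appendix A specifies the sample sizes.

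## 4 Theoretical Limits on Supporting Claims

We now ask how far any rule can improve on this construction. Throughout, $c>0$ is universal and $C_\delta$ depends only on $\delta$.

### 4.1 Sample Size and Angular Margin

**Theorem 1 (One claim under a covariance bound).** *Let $r=d\ge4$. Then*

$$
c\,s^2\left(\frac1{|t|+d^{-1/2}}+\frac{t_+^2\,d}{1-t}\right)\le m_\star(1)\le C_\delta\left[1+s^2\left(\frac1{|t|+d^{-1/2}}+\frac{t_+\,d}{1-t}\right)\right].
$$

*The lower bound holds even if the observations are known to be $N(au,\sigma^2I_d)$.*

The bounds match up to constants for all $t\le d^{-1/2}$, and for $t$ bounded below by a positive constant. In between, they differ by a factor of order at most $1/t$. Table 1 gives the resulting regimes. At the resolution $\theta=0.35$ used by Anonymous (2026), the cap alone guarantees support above margin $0.70$ rad, whereas $\varepsilon_*\approx0.49$ rad.

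| Margin | Best rule for one claim | Best claim-independent confidence set |
|---|---|---|
| $\varepsilon>2\theta$ | no data | no data |
| $\varepsilon_*<\varepsilon<2\theta$ | $\Theta(1)$ | $\Theta(d)$ |
| $\varepsilon=\varepsilon_*$ | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| $\varepsilon<\varepsilon_*$ | $\Theta(d)$ | $\Theta(d)$ |

Table 1: **The dimension factor can be reduced only down to margin $\varepsilon_*$.** Entries are worst-case sample sizes for $r=d\to\infty$, with $\theta,\varepsilon,a,\sigma,\delta$ fixed (Thm. 1, Prop. 3, and Appendix A).

### 4.2 Simultaneous Claims and Effective Rank

A confidence set protects all claims at once. To measure the cost of this protection, define

$$
\ell:=\min\{1+\log_2M,\ r\},\qquad \Psi:=\frac{\ell}{|t|+\sqrt{\ell/r}}+\frac{t_+\,r}{1-t}.
$$

**Theorem 2 (Lists of claims).** *Suppose $s\ge1$. For every $M\ge1$,*

$$
c(1+t)\,s^2\ell\le m_\star(M)\le C_\delta\,s^2\Psi .
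$$

*If also $d\ge r^2$, then $m_\star(M)\ge c(1+t)\,s^2\Psi$.*

For $d\ge r^2$ and $t$ bounded away from $-1$, this determines the required sample size:

$$
\frac{m_\star(M)}{s^2}\asymp
\begin{cases}
\ell/|t|, & t\le-\sqrt{\ell/r},\\
\sqrt{\ell r}, & |t|\le\sqrt{\ell/r},\\
tr/(1-t), & t\ge\sqrt{\ell/r}.
\end{cases}
$$

At a fixed margin between $\varepsilon_*$ and $2\theta$, the cost reaches the confidence-ball order $s^2r$ only for exponentially many claims. At a fixed margin below $\varepsilon_*$, one claim already costs as much as any list, up to constants.

### 4.3 Confidence Sets and Finite-Dose Responses

Better calibration or a different shape of confidence set cannot recover the saving.

**Proposition 3 (Cost of a confidence set).** *Let $W\sim N(au,\sigma^2I_d)$. Fix $\theta,\varepsilon,a,\sigma,\delta$ with $t>-1$, and let $d\to\infty$ with $m/(s^2d)\to\lambda\in(0,\infty)$.*

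1. *If $\lambda<(1+t)/(1-t)$, every confidence-set procedure with coverage $1-\delta$ has a target and a claim of margin $\varepsilon$ that it supports with probability at most $\delta+o(1)$.*
2. *If $\lambda>(1+t)/(1-t)$, some confidence ball covers the target and supports all claims of margin $\varepsilon$ with probability tending to one.*
3. *If $\lambda>t_+/(1-t)$, then for all large $d$ every single claim has a successful rule in this model.*

The ratio of the two sample-size constants is $t_+/(1+t)<1/2$.

Below $\varepsilon_*$, a hard claim can also have a simple description. Let $y_1,\dots,y_H$ be queries depending linearly on $u$, and let $v_j$ be keys. The response

$$
f(u):=\frac1H\sum_{h=1}^H\frac{e^{\kappa(1-\zeta)}}{e^{\kappa(1-\zeta)}+\sum_je^{\kappa v_j^\top y_h}} \tag{4}
$$

is the average softmax attention paid to a token with a fixed logit. Any fixed nonzero dose can be absorbed into the query maps.

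**Proposition 4 (A hard attention response).** *Fix $t\in(0,1)$ and a sufficiently small $\zeta>0$. For all large $d$, there is a response (4), with $H\le d$ heads of dimension $\lceil64t^{-2}\log d\rceil$ and $d^3$ keys, such that any successful rule for the claim $f(u)>\zeta$ needs $m\ge s^2t^2d/130$. This holds for $W\sim N(au,\sigma^2I_d)$, even under the promise that $f(u)\le\zeta$ or $f(u)\ge1-\zeta$.*

## 5 Related Work

**Steering uncertainty.** Anonymous (2026) introduce SteerCert and the local population setting. They also separate signal detection, at order $\sqrt d$, from direction estimation, at order $d$. Their simultaneous guarantee follows Scheffé (1953). We study the data needed for the claims themselves.

**Composite testing.** Blanchard et al. (2018) analyze the confidence-ball test for convex null hypotheses and show that an orthant attains its rate up to logarithms. Kania et al. (2025) study tolerant testing for particular norms. Koltchinskii & Zhilova (2021) give worst-case bounds for functional estimation, which already show that a scalar response can require order $d$ observations. The new points here are the exact margin at which this begins, the rate at that margin, and the dependence on the number of claims. Our $\sqrt d$ bound uses the second-moment method of Ingster & Suslina (2003).

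**Separation and coding.** Guigues et al. (2017) test separated convex sets by a hyperplane. Our rule applies this idea to arbitrary sets through (3). It also uses sample splitting (Cox, 1975), restriction to a preliminary confidence set (Berger & Boos, 1994), and the median of means (Nemirovsky & Yudin, 1983). Kougang-Yombi & Hązła (2026) discuss the related role of the Johnson radius in decoding random errors, where all codewords are separated from each other. Our lower bounds borrow soft covering from Wyner (1975) and polynomial secret sharing from Shamir (1979).

## 6 Conclusion

Requiring a claim to hold at every compatible direction can cost a factor of $d$ in sample size. For a single declared claim, that factor can always be removed above margin $\arccos(\cos^2\theta)$. At fixed margins below it, no rule improves the worst-case order.

**Limitations and scope.** The results are worst-case, and particular responses may be easier. The separation step need not be computationally efficient, and its validity requires the declared covariance bound. The attention layer is constructed, so it does not establish hardness for trained models. Thm. 1 leaves a gap for $d^{-1/2}\ll t\ll1$; the matching bound of Thm. 2 uses non-Gaussian laws and $d\ge r^2$.

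## A Decision rule and upper bounds

### A.1 Auxiliary result

**Lemma 5 (Guarantee for the rule).** *The rule of Sec. 3 succeeds with a first sample of size $n_1$ and $G$ groups of size $n_2$, where*

$$
n_1=\left\lceil\frac{2s^2}{\delta}\left(16+\frac{2\beta r}{1-\beta}\right)\right\rceil,\qquad G=\lceil8\log(2M/\delta)\rceil,\qquad n_2=\left\lceil\frac{16s^2}{\beta-t}\right\rceil .
$$

*Proof.* Put $\xi:=\bar X-x$. Since $\|x\|\le1$,

$$
\|x-\beta\bar X\|^2\le(1-\beta)^2+2\beta(1-\beta)|x^\top\xi|+\beta^2\|\xi\|^2. \tag{5}
$$

This is at most $1-\beta$ when $|x^\top\xi|\le1/4$ and $\beta\|\xi\|^2\le(1-\beta)/2$. We have $\mathbb E(x^\top\xi)^2\le s^2/n_1$ and $\mathbb E\|\xi\|^2\le s^2r/n_1$. By Markov's inequality, the ball misses $x$ with probability at most $\delta/2$.

In step 2, take the first suitable $g$ in a fixed dense sequence of unit vectors. One exists because the required gap is strictly smaller than the distance between the hulls. This choice is Borel, since the support functions of the compact sets $F_0,F_1$ are upper semicontinuous in the ball's center.

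Condition on a first sample whose ball contains $x$. A false claim has $x\in F_0$, and a claim with margin $\varepsilon$ has $x\in F_1$. The empty-set cases therefore make no error. In the remaining case, an error requires at least half of the group means to differ from $g^\top x$ by at least $\sqrt{\beta-t}/2$. Each does so with probability at most $4s^2/(n_2(\beta-t))\le1/4$. Hoeffding's inequality bounds the error probability by $e^{-G/8}\le\delta/(2M)$. A union bound over the list completes the proof. □

### A.2 Proof of the upper bounds in Theorems 1 and 2

We show that $m_\star(M)\le C_\delta(\ell+s^2\Psi)$ for every $s>0$. This gives Thm. 1 with $\ell=1$. It gives Thm. 2 because $\Psi\ge\ell/2$ and $s\ge1$.

*Proof.* With $m=\lceil4s^2r/(\delta(1-t))\rceil$, the ball of radius $\sqrt{1-t}/2$ about $\bar X$ covers $x$ with probability at least $1-\delta$. Its diameter is below $\sqrt{2(1-t)}$. By (2), SteerCert's rule with this ball succeeds for every list.

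Put $w:=\sqrt{\ell/r}$. If $t\ge1/4$ or $w\ge1/4$, then $\Psi\ge cr/(1-t)$, so this ball suffices. Otherwise $\ell=1+\log_2M$, and Lemma 5 gives

$$
m_\star(M)\le C_\delta\left[\ell+s^2\left(\frac{\beta r}{1-\beta}+\frac{\ell}{\beta-t}\right)\right].
$$

If $t\le-w$, take $\beta=0$. The inner parenthesis is $\ell/|t|\le2\Psi$.

If $t>-w$, take $\beta=t_++w\le1/2$. Since $\ell/w=wr$, the parenthesis is at most $2t_+r+3wr$. In this range $\Psi\ge\max\{t_+r,\,wr/2\}$, which proves the bound. □

## B Gaussian observations: Theorem 1

Write $k:=m/s^2$. For Gaussian data, the statistic $\sqrt k\,\bar X\sim N(\sqrt k\,x,I_d)$ is sufficient. Smaller values of $k$ can be simulated by rescaling and adding noise.

### B.1 Auxiliary results

**Two-prior reduction.** Let $\nu_0,\nu_1$ be finitely supported laws on unit vectors in $u_0^\perp$, with all cross inner products at most $t$. The claim that fails exactly on the support of $\nu_0$ has margin $\varepsilon$ on the support of $\nu_1$. A successful rule forces the two mixture laws of the data to have total variation at least $1-2\delta\ge1/2$.

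**Lemma 6 (Smaller caps).** *For $t>1/2$, the required sample size is at least its value at parameters $t'=1/2$ and $s'^2=s^2/(2(1-t))$. The same holds within the Gaussian model.*

*Proof.* Choose $\theta'<\theta$ with $\sin^2\theta'=2(1-\cos\varepsilon)$. The smaller cap has the stated parameters. Extend each claim on it by declaring the claim true on the rest of $\mathcal U$. Failure sets, and hence margins, are unchanged. A successful rule for the extended list therefore succeeds on the smaller cap. □

**Lemma 7 (Two product codes).** *Let $0<t<1$, $d\ge4$, and $b:=\lceil64t^{-2}\log d\rceil\le d-1$. There are finitely supported priors on unit vectors in $u_0^\perp$, with cross inner products at most $t/2$, whose Gaussian mixtures have total variation at most $1/b$ whenever $k\le t^2d/130$.*

*Proof.* Draw $v_j,v_j'$, for $1\le j\le d^3$, independently and uniformly from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, some $v_i^\top v_j'$ exceeds $t/2$ with probability at most $d^6e^{-bt^2/8}\le d^{-2}$.

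Let $R_v$ be the likelihood ratio of $N(\sqrt{\log d}\,v,I_b)$ to $N(0,I_b)$. In $L^2$ of the latter law, $\|R_v\|^2=d$ and $\langle R_v,R_{v'}\rangle\ge0$. The differences $R_{v_j}-R_{v_j'}$ are independent and centered, so

$$
\mathbb E\Big\|d^{-3}\sum_j(R_{v_j}-R_{v_j'})\Big\|^2\le2d^{-2}.
$$

This norm is at most $2/d$ with probability at least $1/2$. Fix a realization satisfying both this bound and the inner-product bound. Its two mixtures have total variation at most $1/d$.

Choose $H:=\lfloor(d-1)/b\rfloor$ orthogonal blocks of dimension $b$ in $u_0^\perp$. Let $\nu_0$ be the law of $H^{-1/2}(v_{j_1},\dots,v_{j_H})$ with independent uniform indices. Define $\nu_1$ likewise from the $v_j'$. Cross inner products are at most $t/2$.

At $k=H\log d$, the mixtures are products of the block mixtures above and common noise. Their total variation is at most $H/d\le1/b$. Finally, $H\ge d/(2b)$ and $b\le65t^{-2}\log d$ give $H\log d\ge t^2d/130$. □

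### B.2 Proof of the lower bound in Theorem 1

*Proof.* In $u_0^\perp$, choose a unit vector $e$ and two subspaces of dimension $d':=\lfloor(d-2)/2\rfloor\ge d/5$, all mutually orthogonal. Let $U_0,U_1$ be uniform sign vectors of unit length in the respective subspaces. Define $\nu_0,\nu_1$ as the laws of

$$
-\sqrt{t_-}\,e+\sqrt{1-t_-}\,U_0,\qquad \sqrt{t_-}\,e+\sqrt{1-t_-}\,U_1 .
$$

Every cross inner product equals $-t_-\le t$. For independent $x,x'$ from either prior, the $\chi^2$ divergence of its mixture from $N(0,I_d)$ is

$$
\mathbb Ee^{kx^\top x'}-1\le e^{kt_-}\cosh(k/d')^{d'}-1\le\exp\left(kt_-+\frac{k^2}{2d'}\right)-1 .
$$

If $k\le1/(10(t_-+d^{-1/2}))$, the exponent is at most $1/8$. By the triangle inequality, the two mixtures then have total variation at most $\sqrt{e^{1/8}-1}<1/2$. Hence

$$
m_\star(1)\ge\frac{s^2}{10(t_-+d^{-1/2})}. \tag{6}
$$

For $t>0$, Lemma 7 gives $m_\star(1)\ge s^2t^2d/130$ when $b\le d-1$. When $b\ge d$, we have $t^2d\le65\log d\le65\sqrt d$, so (6) gives $m_\star(1)\ge s^2t^2d/650$. These bounds prove the theorem for $t\le1/2$. For $t>1/2$, Lemma 6 gives $m_\star(1)\ge cs^2d/(1-t)$, which suffices. □

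## C Lists of claims: Theorem 2

The construction has two components. A hidden polynomial creates a small positive inner product between two indistinguishable means, and hidden signs cancel it. Balancing these effects gives $\Psi$.

### C.1 Auxiliary construction

Fix an orthonormal basis $(e_i)$ of $u_0^\perp$. For a unit vector $x$ with at most $r$ nonzero coordinates, let $P_x$ be the following law of $X$. For each $x_i\ne0$, it returns $(s^2/x_i)e_i$ with probability $x_i^2/s^2$. Otherwise it returns zero. This is a probability law because $s\ge1$, and

$$
\mathbb EX=x,\qquad \mathbb EXX^\top=s^2\sum_{i:\,x_i\ne0}e_ie_i^\top .
$$

The corresponding law of $W$ therefore satisfies (1). Each observation reveals at most one nonzero coordinate of $x$.

### C.2 Proof of the lower bounds in Theorem 2

*Proof.* Assume $t>-1$, since otherwise there is nothing to prove. With $k=m/s^2$, set

$$
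N=\lfloor r/2\rfloor,\quad L=\min\{1+\lfloor\log_2M\rfloor,N\},\quad \gamma=\frac{1+t}{16},\quad \alpha=\min\left\{1,\frac{\gamma L}{20k}\right\},\quad J=\lfloor10k\rfloor .
$$

Then $N\ge r/4$, $L\ge\ell/4$, and $\gamma\le1/8$. By Bertrand's postulate, choose a prime $q\in[N,2N]$. Fix a set $Y\subseteq\mathbb F_q$ of size $N$.

**Means and claims.** For $z\in\{\pm1\}^L$ and a polynomial $p$ over $\mathbb F_q$, define

$$
x(z,p):=\sqrt{\frac\alpha L}\sum_{i=1}^Lz_ie_i+\sqrt{\frac{1-\alpha}N}\sum_{y\in Y}e_{y,p(y)},
$$

where the $e_i$ and $e_{y,y'}$ are distinct basis vectors. This unit vector has at most $L+N\le r$ nonzero coordinates. The construction uses $L+qN\le(r+r^2)/2\le r^2-1$ basis vectors, so it fits in $u_0^\perp$ when $d\ge r^2$. When $\alpha=1$, it uses only $L\le d-1$ of them.

For each $z$ with $z_1=1$, let $A_z$ be the claim that fails exactly on

$$
B_z:=\{x(z',p'):\ z^\top z'\le-(1-2\gamma)L,\ \deg p'<J\}.
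$$

Here the zero polynomial has degree $-\infty$. The list has $2^{L-1}\le M$ claims.

If $p$ is monic of degree $J$ and $\deg p'<J$, then $p-p'$ has at most $J$ roots. Thus $A_z$ has margin $\varepsilon$ at $x(z,p)$, provided

$$
-(1-2\gamma)\alpha+(1-\alpha)\frac JN\le t. \tag{7}
$$

**No rule succeeds under (7).** Draw $z$ uniformly subject to $z_1=1$, and independently draw a uniform monic $p$ of degree $J$. Each observation from $P_{x(z,p)}$ selects an index $i\le L$, an argument $y\in Y$, or nothing. The law of these selections does not depend on $(z,p)$.

Let $S$ and $T$ be the sets of selected indices and arguments. We have $\mathbb P\{1\in S\}\le k\alpha/L$, $\mathbb E|S|\le k\alpha$, and $\mathbb E|T|\le k$. By Markov's inequality, the event

$$
E:=\{1\notin S,\ |S|\le\gamma L,\ |T|\le J\}
$$

fails with probability at most $\gamma/20+1/20+1/10<1/5$.

On $E$, let $z'$ equal $z$ on $S$ and $-z$ elsewhere. Put $p':=p-Q_T$, where $Q_T$ is a fixed monic polynomial of degree $J$ vanishing on $T$. Conditional on the selections, $(z',p')$ is uniform subject to $z_1'=-1$ and $\deg p'<J$. Off $E$, draw $(z',p')$ afresh from this same law. The pair $(z',p')$ is then independent of the selections, so those selections also generate an iid sample from $P_{x(z',p')}$.

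On $E$, the two samples are identical. Moreover, $x(z',p')\in B_z$, because $z^\top z'=2|S|-L$. Run a successful rule on both samples with the same randomization. It reports $A_z$ on the first with probability at least $1-\delta$. It therefore reports a false claim on the second with probability at least $1-\delta-1/5>\delta$. This contradicts false-claim control for some $(z',p')$.

**Sample sizes satisfying (7).** If $\alpha=1$, then (7) holds because $-1+2\gamma\le t$. This case includes every $k\le\gamma\ell/80$ and proves the first lower bound in every dimension.

Now let $d\ge r^2$ and $t\le1/2$. If $\alpha<1$, the left side of (7) is at most

$$
-\frac{\gamma\ell}{120k}+\frac{40k}r .
$$

This is at most $t$ if $k\le t_+r/40$. It is also at most $t$ if $k\le\gamma\ell/(120(|t|+w))$, where $w=\sqrt{\ell/r}$: the first term is then at most $-|t|-w$, and the second is at most $w$.

Since $\Psi\le\ell/(|t|+w)+2t_+r$, one of these conditions holds whenever $k\le\gamma\Psi/240$. Hence $m_\star(M)\ge\gamma s^2\Psi/240$.

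For $t>1/2$, Lemma 6 gives $m_\star(M)\ge cs^2r/(1-t)$, while $\Psi\le2r/(1-t)$. □

## D Confidence sets and attention responses

### D.1 Proof of Proposition 3

*Proof.* Write $\xi=\bar X-x$. Uniformly over $\|x\|\le1$, we have $x^\top\xi\to0$ and $\|\xi\|^2\to1/\lambda$ in probability. For fixed $0<\beta<\lambda/(1+\lambda)$, the right side of (5) therefore converges to a value below $1-\beta$. The localization ball covers $x$ with probability tending to one.

For part 2, choose such a $\beta$ above $(1+t)/2$. The ball's squared diameter is $4(1-\beta)<2(1-t)$, so it supports every claim of margin $\varepsilon$ whenever it covers $x$.

For part 3, choose such a $\beta$ above $t_+$. Reserve $Gn_2$ observations for confirmation, as in Lemma 5. This number does not grow with $d$, so the preceding limits are unchanged. The confirmation argument in that lemma then shows that the rule succeeds for large $d$.

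For part 1, draw $x$ uniformly from the unit sphere of $u_0^\perp$. Let $V$ be the projection of $\bar X$ onto that subspace, and put

$$
x':=2\,\frac{x^\top V}{\|V\|^2}\,V-x .
$$

The posterior density of $x$ depends on $x$ only through $x^\top V$, so it is invariant under this reflection. Thus $(x',\text{data})$ has the same law as $(x,\text{data})$. The confidence set contains the mean represented by $x'$ with probability at least $1-\delta$. Also,

$$
x^\top x'=2\,\frac{(x^\top V)^2}{\|V\|^2}-1\longrightarrow\frac{\lambda-1}{\lambda+1}<t
$$

in probability. The claim $\{v\in\mathcal U:\angle(v,u)<\varepsilon\}$ has margin $\varepsilon$ at $u$, and it fails at $x'$ with probability tending to one. Its support probability, averaged over $u$, is at most $\delta+o(1)$. Some fixed $u$ satisfies the same bound. □

### D.2 Proof of Proposition 4

*Proof.* Use the blocks, priors and vectors $v_j$ of Lemma 7. Let $y_h$ be $\sqrt H$ times the $h$th block of $x$. This is linear in $u$, because the blocks are perpendicular to $u_0$. Set $\kappa:=\zeta^{-1}\log(d^3/\zeta)$, with $\zeta\le1/4$ small enough that

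$$
\big(8\zeta+2\sqrt{2\zeta}\big)^{1/2}\le\sqrt{2-t}-\sqrt{2-2t}. \tag{8}
$$

On the support of $\nu_0$, each query equals a key. Each term of (4) is then at most $e^{-\kappa\zeta}\le\zeta$, so the claim is false. On the support of $\nu_1$, every $v_j^\top y_h$ is at most $t/2\le1-2\zeta$. Each term is then at least $(1+d^3e^{-\kappa\zeta})^{-1}\ge1-\zeta$.

It remains to check the margin. Let $x'$ represent any direction where $f\le\zeta$, with queries $y_h'$. At most $2\zeta H$ heads have a term above $1/2$. Every other head has a key satisfying

$$
v_j^\top y_h'\ge1-\zeta-\frac{\log d^3}{\kappa}\ge1-2\zeta .
$$

Choose these keys, and arbitrary keys for the exceptional heads, to form a point $x_0$ in the support of $\nu_0$. By Cauchy–Schwarz, the exceptional heads contribute at least $-\sqrt{2\zeta}$ to $x_0^\top x'$. Hence

$$
x_0^\top x'\ge(1-2\zeta)^2-\sqrt{2\zeta},\qquad \|x'-x_0\|^2\le8\zeta+2\sqrt{2\zeta}.
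$$

Every $x$ in the support of $\nu_1$ has $\|x-x_0\|\ge\sqrt{2-t}$. By (8), $\|x-x'\|\ge\sqrt{2-2t}$, so the claim has margin $\varepsilon$ at $x$.

For $m\le s^2t^2d/130$, Lemma 7 bounds the total variation between the two mixtures by $1/b<1/2$. No rule can therefore succeed. □
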